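\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\title{Staircase Dynamics Sample Ridge-Separable Distributions\\ at the Rate of Accelerated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a density proportional to $e^{-U}$ on $\R^d$, where $U(\theta)=\sum_{i=1}^n u_i(a_i^\top\theta)$ is smooth and strongly convex with condition number $\kappa$. Mou, Ma, Wainwright, Bartlett and Jordan showed that a third-order Langevin algorithm reaches Wasserstein accuracy $\varepsilon$ in $\widetilde O(\kappa^{19/4}d^{1/4}\varepsilon^{-1/2})$ steps, each as costly as a gradient evaluation. Under the same assumptions, we give an algorithm that uses in expectation $O(\sqrt\kappa\log^2(d\kappa/\varepsilon))$ sequential rounds and the arithmetic of $O(\sqrt\kappa\log^5(d\kappa/\varepsilon))$ gradient evaluations. It needs no warm start, no incoherence of the vectors $a_i$, and no convexity or higher smoothness of the individual functions $u_i$. The method integrates the gradient exactly along a random path that changes one coordinate at a time, and computes all the changes in parallel.
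\end{abstract}

\section{Introduction}

A smooth, strongly convex function with condition number $\kappa$ can be minimized in $\widetilde O(\sqrt\kappa)$ gradient steps, whatever the dimension~\cite{nesterov}. Sampling from the associated density is harder, because the numerical error of a discretized dynamics accumulates over all $d$ coordinates. This paper concerns \emph{ridge-separable} potentials
\begin{equation}\label{eq:ridge}
U(\theta)=\sum_{i=1}^n u_i(a_i^\top\theta),\qquad \theta\in\R^d,
\end{equation}
which include the posteriors of generalized linear models. Mou et al.~\cite{mou} observed that the gradient of such a function can be integrated exactly along a line segment. They combined this with a third-order Langevin diffusion, and proved that $\widetilde O(\kappa^{19/4}d^{1/4}\varepsilon^{-1/2})$ steps give Wasserstein error $\varepsilon/\sqrt L$, where $L$ is the smoothness constant. Their only analytic hypothesis is that the sum $U$ is smooth and strongly convex. Lee, Song and Vempala~\cite{lsv} had obtained polylogarithmic dependence on $d$, but under incoherence and higher-order smoothness conditions.

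Algorithms that use only a gradient oracle have since overtaken the bound of~\cite{mou}. The randomized midpoint method~\cite{shenlee} has dimension dependence $d^{1/3}$, and smoothed Picard Hamiltonian Monte Carlo~\cite{sphmc} has $d^{1/6}$. Square-root dependence on $\kappa$ is attained with $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start~\cite{pbps}, and with $\widetilde O(\sqrt\kappa\,d)$ queries from a cold start~\cite{luluo}. At fixed condition number and accuracy, $d^{o(1)}$ queries suffice~\cite{openai,guo}. This line of work cannot reach polylogarithmic dependence. Zhou and Suzuki~\cite{zhousuzuki} proved a superpolylogarithmic lower bound for general potentials with $\kappa=2$, and Zou and Wang~\cite{zouwang} showed that the query complexity in that case is $\exp((\log d)^{1/2+o(1)})$.

Two other approaches remove the power of $d$ from one resource and leave it in another. The random-scan Gibbs sampler mixes in $\widetilde O(\kappa d)$ coordinate updates~\cite{alz}. For~\eqref{eq:ridge}, $d$ updates cost about as much as one gradient~\cite{luu}, but they are performed one after another. Ballistic versions of the Gibbs sampler have been developed for conditionally conjugate models~\cite{accgibbs}, and Picard iteration reduces the number of rounds of random-walk Metropolis to order $\sqrt d$~\cite{grazzi}. Parallel Langevin algorithms~\cite{acv} need only polylogarithmically many rounds in $d$, but use polynomially many gradients.

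We ask whether ridge-separable distributions can be sampled as fast as they can be optimized, in sequential rounds and in total cost at once. Up to logarithmic factors, they can. Theorem~\ref{thm:ridge} gives
\[
O\big(\sqrt\kappa\,\log^2(d\kappa/\varepsilon)\big)\ \text{rounds}
\qquad\text{and}\qquad
O\big(\sqrt\kappa\,\log^5(d\kappa/\varepsilon)\cdot nd\big)\ \text{operations},
\]
where $nd$ is the order of the cost of one gradient. Relative to~\cite{mou}, the exponent of $\kappa$ falls from $19/4$ to $1/2$, and the powers of $d$ and $1/\varepsilon$ disappear. Relative to the Gibbs bound of~\cite{alz}, the cost falls by a factor $\sqrt\kappa$ and the number of rounds by a factor $\sqrt\kappa\,d$, up to logarithms. The oracle lower bounds do not apply, because the algorithm uses the entries of the vectors $a_i$.

The starting point is that~\eqref{eq:ridge} allows much more than integration along a segment. For the price of one gradient, $\nabla U$ can be integrated exactly along a \emph{staircase}: a piecewise constant path with about $d$ jumps, each in a single coordinate. We construct a dynamics whose position follows a staircase, whose bias is exponentially small, and whose jumps are Lipschitz functions of the past. The last property lets Picard iteration compute all the jumps in a unit of time together.

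Several ingredients come from earlier work. Auxiliary Gaussian variables and exact integration of the force follow~\cite{mou}. The Gaussian augmentation of the position is that of the proximal sampler~\cite{lst}. Picard iteration is used for sampling in~\cite{lsv,shenlee,acv,grazzi,sphmc}, and jump processes replace diffusions in~\cite{brve}. Acceleration is proved with the second-order Wasserstein inequality of Lu~\cite{lu}, which was applied to random integration times by Mitra et al.~\cite{mitra}. What we add is the jump rule, a lifting that lets the jump rates be fixed in advance far from equilibrium, and their analysis.

Section~\ref{sec:background} sets up the problem and the lifted dynamics. Section~\ref{sec:main} gives the algorithm and the main theorems. Section~\ref{sec:proofs} contains the proofs, with two technical lemmas deferred to the appendices, and Section~\ref{sec:discussion} discusses what remains open.

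\section{Background and problem formulation}\label{sec:background}

We first specify the problem and the cost model. We then record some standard inequalities and introduce the dynamics.

\subsection{The sampling problem and its cost}

The target is the probability measure $\pi\propto e^{-U}$.

\begin{assumption}\label{ass}
The function $U$ is $m$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/m$. We are given $m$, $L$, and a point $\theta_0$ within distance $\sqrt{d/L}$ of the minimizer of $U$.
\end{assumption}

As in~\cite{mou}, the point $\theta_0$ can be found by accelerated gradient descent. We write $\W$, $\TV$ and $\KL$ for the Wasserstein-$2$ distance, total variation distance and relative entropy. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

In~\eqref{eq:ridge}, the vectors $a_i$ are given and the functions $u_i$ are differentiable. An \emph{operation} is one real arithmetic operation or comparison, one evaluation of an elementary function or of some $u_i'$, or one draw from a standard scalar distribution. For a general design, a gradient and a step of the algorithm of~\cite{mou} each take order $nd$ operations. The \emph{depth} of a computation is the length of its longest chain of dependent operations.

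\subsection{Normalization and standard inequalities}

Except in the statements of the theorems, we use the variable $x=\sqrt{6L}\,(\theta-\theta_0)$. Then $U$ is $1/(6\kappa)$-strongly convex and $1/6$-smooth, and its minimizer has norm at most $\sqrt{6d}$. Let $\gamma=\N(0,I_d)$, and define
\[
\bar\pi=\pi*\N(0,3I)\propto e^{-V},\qquad
V(z)=-\log\E_{x\sim\N(z,3I)}\,e^{-U(x)},\qquad
\nu_z(x)\propto e^{-U(x)-\|x-z\|^2/6}.
\]
If $z\sim\bar\pi$ and $x\sim\nu_z$, then $x\sim\pi$. Since $\nabla^2V(z)=I/3-\mathrm{Cov}(\nu_z)/9$, the Brascamp--Lieb inequality gives $I/(9\kappa)\preceq\nabla^2V\preceq I/3$. We use three standard facts.
\begin{enumerate}
\item[(F1)] Let $\mu$ be $\alpha$-strongly log-concave on $\R^k$. Then $\W^2(\rho,\mu)\le\frac2\alpha\KL(\rho\|\mu)$ for all $\rho$. A $1$-Lipschitz function deviates from its mean by more than $t$ with $\mu$-probability at most $2e^{-\alpha t^2/2}$. The mean squared distance to the mode is at most $k/\alpha$. See~\cite{bgl}; the last claim follows by integration by parts.
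\item[(F2)] Let $\mu\propto e^{-\mathcal E}$, and let $\xi$ satisfy $\E\,\mathcal E(a+\xi)\le\mathcal E(a)+\delta$ for all $a$. Adding an independent copy of $\xi$ to a random vector increases its relative entropy to $\mu$ by at most $\delta$, because differential entropy does not decrease.
\item[(F3)] $\TV\big(\rho*\N(0,\sigma^2I),\,\rho'*\N(0,\sigma^2I)\big)\le\W(\rho,\rho')/\sigma$.
\end{enumerate}

\subsection{A lifted dynamics}

The state consists of $x,z\in\R^d$ and a matrix $G=(p,r^1,r^2,r^3)\in\R^{d\times4}$. For $0\le t\le1/2$, set
\[
b(t)=\big(0,\ t,\ \sqrt{1-t^2},\ 1\big)^\top,\qquad
c(t)=\big(1,\ -1,\ t/\sqrt{1-t^2},\ 0\big)^\top,\qquad y=z-Gb(t),
\]
and define
\[
\mathcal E_t(x,z,G)=U(x)+\tfrac12\|y-x\|^2+\tfrac12\|G\|^2,\qquad \mu_t\propto e^{-\mathcal E_t}.
\]
Under $\mu_t$, the variables $x$, $y-x$ and $G$ are independent, $x$ has law $\pi$, and the other two are standard Gaussian. As $\|b(t)\|^2=2$, the pair $(z,p)$ has law $\bar\pi\otimes\gamma$ for every $t$, and $x$ has conditional law $\nu_z$ given $z$.

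Given any path $(x_t)$, the other variables evolve by
\begin{equation}\label{eq:flow}
\dot z_t=p_t,\qquad \dot G_t=-\nabla U(x_t)\,c(t)^\top .
\end{equation}
In particular $\dot p_t=-\nabla U(x_t)$. Define a velocity and a score by
\begin{equation}\label{eq:vpsi}
v=Gc(t),\qquad \psi=-\nabla_x\mathcal E_t=y-x-\nabla U(x).
\end{equation}
Since $\ip bc=0$ and $c=(1,0,0,0)^\top-\dot b$, we have $\dot y=v$. Hence
\begin{equation}\label{eq:energy}
\frac{d}{dt}\,\mathcal E_t(x_t,z_t,G_t)=\ip{\psi_t}{v_t}\qquad\text{while $x_t$ is constant.}
\end{equation}
Finally, $p+r^1$ and $r^3$ are conserved by~\eqref{eq:flow}, and
\begin{equation}\label{eq:split}
v=(p+r^1)-t\,r^3+w,\qquad w:=G\,\big(0,\ -2,\ t/\sqrt{1-t^2},\ t\big)^\top .
\end{equation}
The coefficient vector of $w$ has norm at most $3$, and it is orthogonal to $b(t)$ and to $(1,0,0,0)^\top$. Under $\mu_t$, therefore, $w$ is a centered Gaussian vector independent of $(z,p)$.

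\section{Main results}\label{sec:main}

We now describe the algorithm and state its guarantees. For $\varepsilon\in(0,1)$, the parameters are
\[
\Lambda=\lceil C_0\log(2d\kappa/\varepsilon)\rceil,\quad
M=\lceil C_1\Lambda\rceil,\quad T=12\sqrt\kappa,\quad
\sigma=e^{-\Lambda/8},\quad \varrho=e^{\Lambda/32}.
\]
Here $C_0$ and $C_1$ are sufficiently large universal constants; in particular $\Lambda\ge48$. The letter $C$ denotes a universal constant, and $\Gamma$ denotes a quantity bounded by $C(d\kappa\Lambda)^C$. Both may change from line to line, and neither bound depends on $C_0$.

\subsection{The staircase algorithm}

\paragraph{The jump rule.} Fix a level $B\ge\Lambda$, and put $\ell=1/(2B)$ and $\lambda=6/\ell^2=24B^2$. For scalars $\psi$ and $v$, let $\bar v$ be the projection of $v$ onto $[-B,B]$, and let
\[
f(\psi)=\log(1+e^{\psi-B})-\log(1+e^{-\psi-B}),\qquad \chi(\psi)=\psi-f(\psi).
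\]
Both $f$ and $\chi$ are odd, increasing and $1$-Lipschitz, and $|\chi|\le B$. Define
\[
q_\pm=\tfrac14(1\pm\ell\bar v)\big(1\pm\ell\chi(\psi)\big)\in[\tfrac1{16},\tfrac9{16}].
\]
A \emph{mark} $\omega=(\varsigma,E)$ consists of a uniform $\varsigma\in\{-1,0,1\}$ and an independent standard exponential $E$. The jump is
\begin{equation}\label{eq:jump}
J_B(\psi,v;\omega)=
\begin{cases}
\pm\,\ell\,(E+\log q_\pm)_+,&\varsigma=\pm1,\\
\ell^2f(\psi)/2,&\varsigma=0.
\end{cases}
\end{equation}
The variable $(E+\log q)_+$ vanishes with probability $1-q$, and is otherwise standard exponential. It follows that
\begin{gather}
\lambda\,\E J_B=\bar v+\psi,\qquad \lambda\,\E|J_B|^k\le C_k(1+|\psi|^k)\quad(k\ge2),\label{eq:moments}\\
|J_B(\psi,v;\omega)-J_B(\psi',v';\omega)|\le2\ell^2\big(|\psi-\psi'|+|v-v'|\big),\label{eq:lip}
\end{gather}
where $C_k$ does not depend on $B$.

\paragraph{Two staircase processes.} Give coordinate $j$ a level $B_j$ and an independent Poisson clock of rate $\lambda_j=24B_j^2$, with independent marks. When this clock rings at time $t$ with mark $\omega$, add $J_{B_j}(\psi_{t-,j},v_{t,j};\omega)$ to $x_j$. Between rings $x$ is constant. We use this construction in two ways.
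\begin{itemize}
\item A \emph{leg} has input $(x,z,G)$ and a duration of at most $1/2$. The variables $(z,G)$ follow~\eqref{eq:flow}, the vectors $(v,\psi)$ are given by~\eqref{eq:vpsi}, and
\[
B_j=\Lambda+|p_j+r^1_j|+|r^3_j|.
\]
These levels are conserved, so they are known at the start of the leg.
\item A \emph{refresh} has input $z$ and duration $\Lambda$. It starts from $x_0=z$, and uses $B_j=\Lambda$, $v=0$ and $\psi=\nabla\log\nu_z(x)$. It returns $x_\Lambda$ plus $\N(0,\sigma^2I)$ noise.
\end{itemize}

\paragraph{Parallel implementation.} Draw all ring times $t_e$, coordinates $j_e$ and marks $\omega_e$ in advance. Given a trial path $x$, compute $\psi$ and $v$ along it, and define
\[
(\mathcal Px)_t=x_0+\sum_{e:\,t_e\le t}J_{B_{j_e}}\big(\psi_{t_e-,j_e},\,v_{t_e,j_e};\,\omega_e\big)\,\mathbf e_{j_e},
\]
where $\mathbf e_j$ is the $j$th coordinate vector. The staircase process is the fixed point of $\mathcal P$. In its place, the algorithm uses the path obtained by applying $\mathcal P$ a total of $M$ times to the constant path. One more pass along this path gives the final values of $z$ and $p$. Each pass is called a \emph{round}. The \emph{size} of a round is $d$ plus the number of rings.

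\paragraph{Algorithm 1.} Draw $z\sim\N(0,4I)$, and repeat the following \emph{epoch} $3\Lambda$ times.
\begin{enumerate}
\item Draw $p\sim\gamma$. Cut $[0,T]$ at the multiples of $1/2$ and at the points of a Poisson process of rate $32$, and let $N$ be the number of pieces.
\item Draw $\tau\in[0,T]$ with density $2(T-t)/T^2$. Let $K$ be the index of the piece containing $\tau$, and shorten that piece so that it ends at $\tau$.
\item For each of the first $K$ pieces, in order:
\begin{enumerate}
\item obtain $x$ from a refresh with input $z$;
\item draw independent $g_1,\dots,g_4\sim\gamma$, and set $r^1=g_1$ and $r^k=g_k+(z-x-g_2-g_3-g_4)/3$ for $k=2,3$;
\item run a leg whose duration is the length of the piece;
\item add $\N(0,\sigma^2I_{2d})$ noise to the resulting $(z,p)$.
\end{enumerate}
\item Add $\N(0,(N-K)\sigma^2I)$ noise to $z$.
\end{enumerate}
After the last epoch, output the result of a refresh with input $z$. If the output, or the input to any leg or refresh, has norm above $\varrho$, halt and output $0$ instead.

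\medskip
Step 3(b) samples the conditional law of $(r^1,r^2,r^3)$ given $(x,z,p)$ under $\mu_0$. The noise of size $\sigma$ serves to absorb the error of the Picard iteration.

\subsection{Guarantees for ridge-separable potentials}

\begin{theorem}\label{thm:ridge}
Let $U$ have the form~\eqref{eq:ridge} and satisfy Assumption~\ref{ass}, and let $\varepsilon\in(0,1)$. The law $\widehat\pi$ of the output of Algorithm~1, expressed in the variable $\theta$, satisfies
\begin{equation}\label{eq:accuracy}
\W(\widehat\pi,\pi)\le\varepsilon/\sqrt L,\qquad \TV(\widehat\pi,\pi)\le\varepsilon .
\end{equation}
In expectation, the algorithm uses at most
\[
C\sqrt\kappa\,\Lambda^2\ \text{rounds},\qquad
C\sqrt\kappa\,\Lambda^5\,nd\ \text{operations},\qquad\text{and depth}\quad
C\sqrt\kappa\,\Lambda^2\log(n\Lambda),
\]
where $\Lambda=O(\log(2d\kappa/\varepsilon))$.
\end{theorem}

For the unnormalized guarantee $\W\le\varepsilon$ used in~\cite{mou}, replace $\varepsilon$ by $\varepsilon\min(1,\sqrt L)$. This changes only $\Lambda$. No bound on any single $a_i$ or $u_i$ enters the theorem, so the summands may be nonconvex and may cancel one another.

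The comparison with~\cite{mou} is in rounds and in operations. A step of their algorithm evaluates each scalar function a constant number of times, whereas one of our rounds evaluates each $u_i'$ at $\widetilde O(d)$ points simultaneously. These evaluations are included in the operation count.

\subsection{Guarantees for general potentials}

The form~\eqref{eq:ridge} is used only to bound the cost of a round.

\begin{theorem}\label{thm:general}
For every $U$ satisfying Assumption~\ref{ass}, Algorithm~1 achieves~\eqref{eq:accuracy}. The expected number of rounds is at most $C\sqrt\kappa\,\Lambda^2$, and the expected sum of their sizes is at most $C\sqrt\kappa\,\Lambda^5d$.
\end{theorem}

For example, let $U(\theta)=\sum_{i\le n}u_i(A_i\theta)$ with $A_i\in\R^{k\times d}$, and suppose that $\nabla u_i$ costs $O(k)$ operations. The proof of Theorem~\ref{thm:ridge} then applies with $nk$ in place of $n$. The closed-form line integral of~\cite{mou} does not extend to such potentials when $k>1$.

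\subsection{Derivation of the scheme}

If $x$ followed the diffusion $dx=(v+\psi)\,dt+\sqrt2\,dW_t$, then~\eqref{eq:flow} would carry $\mu_0$ to $\mu_t$. The algorithm replaces this diffusion by a staircase with the same drift. Three requirements determine how.

\paragraph{Persistence of momentum.} Acceleration requires $p$ to keep its direction for a time of order $\sqrt\kappa$. Estimating the force coordinate by coordinate would inject noise into $p$, and balancing that noise would require friction. We therefore put the randomness in $x$ and integrate $\dot p=-\nabla U(x)$ exactly.

\paragraph{Balance.} For a density $\nu$, the convolution of $\nu+\ell\nu'$ with the exponential density of mean $\ell$ is exactly $\nu$. Exponential jumps made at a rate proportional to $1+\ell(\log\nu)'$ thus act on $\nu$ as a constant drift. Rule~\eqref{eq:jump} combines a rightward and a leftward copy of this mechanism, with net velocity $\bar v$. Writing the jump as $(E+\log q)_+$ makes it Lipschitz in $q$, which an accept--reject step would not be.

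\paragraph{Rates known in advance.} Carrying a velocity $v_j$ requires $B_j\ge|v_j|$, and after a cold start $|v_j|$ can be of order $\sqrt d$. Yet the clocks must be drawn before the path is known. The variables $r^1,r^2,r^3$ resolve this conflict. By~\eqref{eq:split}, $|v_j|$ exceeds $B_j$ only if $|w_j|>\Lambda$. If that is likely, the auxiliary variables are far from their conditional equilibrium, and resampling them releases enough entropy to pay for the error.

\section{Proofs}\label{sec:proofs}

The \emph{ideal algorithm} is Algorithm~1 with three changes: each refresh returns an exact draw from $\nu_z$, each leg is solved exactly, and there is no halting rule. Section~\ref{sec:cont} proves that it converges. Section~\ref{sec:disc} controls the implementation and proves the theorems.

By~\eqref{eq:moments} and Gr\"onwall's inequality, an exact leg satisfies $\E\|(x_t,z_t,G_t)\|^k\le C_{k,d}(1+\E\|(x_0,z_0,G_0)\|^k)$, with a constant that does not depend on the levels. The number of legs has Poisson tails. Hence all states of the ideal algorithm have finite moments of every order.

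\subsection{Convergence in continuous time}\label{sec:cont}

\begin{proposition}\label{prop:epoch}
Suppose that the input $z$ of an ideal epoch has finite moments of every order, and that $H_0=\KL(\law(z)\|\bar\pi)<\infty$. Then its output $z^+$ satisfies
\[
\KL(\law(z^+)\|\bar\pi)\le\tfrac9{10}H_0+\Gamma\sigma^2 .
\]
\end{proposition}

The proof uses four lemmas. The first says that a staircase process creates almost no entropy, except through the clipping of $v$. It is proved in Appendix~\ref{app:balance}.

\begin{lemma}\label{lem:balance}
Let $\rho_t$ be the law of the state in an exact leg, where $\rho_0$ has finite moments of every order. Then
\[
\KL(\rho_t\|\mu_t)\le\KL(\rho_0\|\mu_0)+\int_0^t\E\ip{\psi_s}{v_s-\bar v_s}\,ds+72\,t\,d\,e^{-\Lambda/2}.
\]
The same inequality holds for the staircase process of a refresh, from any such initial law, with $\mu_t=\nu_z$ and $v=0$.
\end{lemma}

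For the analysis, we run the epoch through all $N$ pieces of $[0,T]$ and condition on the cuts. Let $H(t)$ be the relative entropy of the state at time $t$, before any cut at $t$ is processed. It is taken with respect to $\mu_s$, where $s$ is the time elapsed in the current leg. Set
\[
D(t)=H(t)-\KL\big(\law(z_t,p_t)\,\|\,\bar\pi\otimes\gamma\big)\ge0 .
\]
This is the conditional relative entropy of the remaining variables given $(z_t,p_t)$. Both $H(t)$ and $D(t)$ are functions of the cuts made before time $t$.

\begin{lemma}\label{lem:nogrowth}
Averaging over the cuts, $\E H(t)\le H_0+\Gamma\sigma^2$ for every $t\in[0,T]$.
\end{lemma}

The third lemma is a version of the inequality of~\cite{lu,mitra}. Appendix~\ref{app:second} proves it in the form needed here.

\begin{lemma}\label{lem:second}
Let $(z'_t,p_t,F_t)_{t\in[0,T]}$ have moments of each order bounded uniformly in $t$, with $z'_t=z'_0+\int_0^tp_s\,ds$ and $\E[p_0\mid z_0']=0$. Suppose that, away from finitely many deterministic times, $\dot p_t=F_t$ and $t\mapsto F_t$ is continuous in $L^2$. Suppose that at each exceptional time $t$, $p$ receives a centered increment independent of $z'_t$.

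Let $\bar z_t=z'_t+\sigma\xi$, where $\xi\sim\gamma$ is independent of these processes. Let $S_t$ be the optimal transport map from $\law(\bar z_t)$ to $\bar\pi$, and put
\[
\Delta_t=\bar z_t-S_t(\bar z_t),\qquad Q(t)=\tfrac12\E\|\Delta_t\|^2,\qquad h(t)=\KL(\law(\bar z_t)\|\bar\pi).
\]
Then $Q$ is continuous and semiconcave, $Q'(0+)\le0$, and for almost every $t$,
\[
Q''(t)\le2\,\E\,\KL\big(\law(p_t\mid\bar z_t)\,\|\,\gamma\big)-h(t)
+\E\big[V(\bar z_t)-V(\bar z_t-\Delta_t)+\ip{F_t}{\Delta_t}\big].
\]
\end{lemma}

The last lemma accounts for the force being evaluated at $x$ rather than at $z$. Its right side does not depend on $\Delta$, which is what avoids a loss in $\kappa$.

\begin{lemma}\label{lem:force}
For all $z,\Delta\in\R^d$ and every law $\rho$ with finite second moment,
\[
V(z)-V(z-\Delta)-\ip{\E_\rho\nabla U}{\Delta}\le\KL(\rho\|\nu_z).
\]
\end{lemma}

\subsubsection{Proof of Proposition~\ref{prop:epoch}}

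Condition on the cuts. Let $\sigma\xi_k$ be the noise added to $z$ after leg $k$. For $t$ in leg $k$, define
\[
\zeta_t=\sigma(\xi_k+\dots+\xi_N),\qquad \bar z_t=z_t+\zeta_t,\qquad \bar x_t=x_t+\zeta_t .
\]
The path $\bar z$ is continuous and has derivative $p$. The variable $\xi_N$ does not affect the run before time $T$. Thus Lemma~\ref{lem:second} applies with $\xi=\xi_N$ and $F_t=-\nabla U(x_t)$.

The noise $\zeta_t$ is independent of the state at time $t$. By (F2), the relative entropy of $(\bar x_t,\bar z_t,G_t)$ is therefore at most $H(t)+dN\sigma^2$. By the chain rule, each of
\[
\E\,\KL\big(\law(p_t\mid\bar z_t)\|\gamma\big)\qquad\text{and}\qquad
\E\,\KL\big(\law(\bar x_t\mid\bar z_t)\|\nu_{\bar z_t}\big)
\]
is at most $H(t)+dN\sigma^2-h(t)$. By (F1), $\E\|\Delta_t\|^2\le18\kappa h(t)$, and so
\[
\E\ip{\nabla U(\bar x_t)-\nabla U(x_t)}{\Delta_t}
\le\tfrac16\sqrt{dN\sigma^2}\,\sqrt{18\kappa h(t)}
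\le\tfrac12h(t)+\kappa dN\sigma^2 .
\]
Apply Lemma~\ref{lem:force} conditionally on $\bar z_t$, with $\rho=\law(\bar x_t\mid\bar z_t)$. Together with Lemma~\ref{lem:second}, this gives
\[
Q''(t)\le3H(t)-\tfrac72h(t)+4\kappa dN\sigma^2\qquad\text{for almost every }t.
\]
Semiconcavity and $Q'(0+)\le0$ imply
\[
0\le Q(T)\le Q(0)+\int_0^T(T-t)\,Q''(t)\,dt,\qquad\text{where}\quad Q(0)\le9\kappa(H_0+dN\sigma^2).
\]
Multiply by $2/T^2=1/(72\kappa)$ and average over the cuts. Lemma~\ref{lem:nogrowth} and $\E N\le34T+1$ yield
\[
\tfrac72\,\E h(\tau)\le\big(3+\tfrac18\big)H_0+\Gamma\sigma^2 .
\]
Given the cuts and $\tau$, the output $z^+$ has the law of $\bar z_\tau$; this is the purpose of step 4. Convexity of relative entropy and $25/28<9/10$ complete the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:nogrowth}}

Let $\Phi$ be the distance from $(\psi,w)\in\R^{2d}$ to the cube $[-\Lambda/2,\Lambda/2]^{2d}$. By~\eqref{eq:split} and the choice of $B_j$,
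\[
|v_j-\bar v_j|\le\beta_j:=(|w_j|-\Lambda)_+ .
\]
Put $\alpha_j=(|\psi_j|-\Lambda/2)_+$. Whenever $\beta_j>0$,
\[
|\psi_j|\beta_j\le\alpha_j\beta_j+\tfrac\Lambda2\beta_j\le\tfrac12\alpha_j^2+\tfrac12\big(\beta_j+\tfrac\Lambda2\big)^2
=\tfrac12\alpha_j^2+\tfrac12\big(|w_j|-\tfrac\Lambda2\big)^2 .
\]
Summing over $j$ gives $\ip\psi{v-\bar v}\le\Phi^2/2$.

Fix $(z,p)$, and use $(y-x,r^1,r^2,r^3)$ as coordinates for the remaining variables. In these coordinates the conditional law under $\mu_s$ is $1$-strongly log-concave. The vector $\psi$ is $2$-Lipschitz and $w$ is $3$-Lipschitz, so $\Phi$ is $4$-Lipschitz. Both $\psi$ and $w$ have conditional mean zero. For $w$ this was noted after~\eqref{eq:split}, and $\psi$ is the gradient of the conditional potential in the coordinate $y-x$. The tail bound in (F1) therefore gives, for every $(z,p)$,
\[
\E_{\mu_s}[\Phi^2\mid z,p]\le Cd\,e^{-\Lambda^2/72}\le Cd\,e^{-\Lambda/2}.
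\]
Couple the actual conditional law optimally with this one. The transport inequality in (F1) gives
\begin{equation}\label{eq:payment}
\E\ip{\psi_t}{v_t-\bar v_t}\le\tfrac12\E\Phi^2\le32D(t)+Cd\,e^{-\Lambda/2}.
\end{equation}

Now consider a cut at time $s$. Discarding everything except $(z,p)$ lowers the relative entropy by $D(s)$. The noise in step 3(d) raises it by at most $d\sigma^2$, by (F2). Drawing the other variables from their conditional law under $\mu_0$ leaves it unchanged. With Lemma~\ref{lem:balance} and~\eqref{eq:payment}, we obtain
\[
H(t)\le H_0+32\int_0^tD(s)\,ds-\sum_{\text{cuts }s<t}D(s)+CdTe^{-\Lambda/2}+dN\sigma^2 .
\]
For fixed cuts, $H$ is bounded by Lemma~\ref{lem:balance}. Since $0\le D\le H$, Gr\"onwall's inequality shows that $\sup_tH(t)$ has finite expectation over the cuts. The cuts include a Poisson process of rate $32$, and $D(s)$ depends only on the cuts before $s$. The compensation formula then gives $\E\sum_{\text{cuts }s<t}D(s)\ge32\,\E\int_0^tD(s)\,ds$, and the lemma follows. \qed

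\subsubsection{Proof of Lemma~\ref{lem:force}}

For every law $\rho'$ with finite second moment,
\[
\E_{\rho'}U+\KL(\rho'\|\N(z,3I))=V(z)+\KL(\rho'\|\nu_z).
\]
Let $x'\sim\nu_{z-\Delta}$ and $\rho'=\law(x'+\Delta)$. Use this identity at $z$ for $\rho'$, and at $z-\Delta$ for $\nu_{z-\Delta}$. The Gaussian relative entropies agree by translation, so
\[
V(z)-V(z-\Delta)=\E[U(x'+\Delta)-U(x')]-\KL(\rho'\|\nu_z).
\]
Couple $x\sim\rho$ optimally with $x'+\Delta$. Expand around $x$, using smoothness for $U(x'+\Delta)$ and convexity for $U(x')$:
\[
U(x'+\Delta)-U(x')\le\ip{\nabla U(x)}\Delta+\tfrac1{12}\|x'+\Delta-x\|^2 .
\]
The measure $\nu_z$ is $1/3$-strongly log-concave. By the triangle inequality and (F1),
\[
\tfrac1{12}\W^2(\rho',\rho)\le\KL(\rho'\|\nu_z)+\KL(\rho\|\nu_z).
\]
The last three displays give the claim. \qed

\subsection{Proofs of the algorithmic guarantees}\label{sec:disc}

We compare each implemented subroutine with its ideal version in total variation. These errors add over the run, so we need no long-time stability of the dynamics.

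\subsubsection{The error of one subroutine}

\begin{proposition}\label{prop:error}
Suppose that the input has norm at most $\varrho$. Then the output law of an implemented refresh is within $\Gamma\varrho\sigma$ of $\nu_z$ in total variation. The law of $(z,p)$ after an implemented leg and step 3(d) is within $\Gamma\varrho\sigma$ of its ideal counterpart.
\end{proposition}

\begin{proof}
Fix the input, and hence the levels. For $\alpha\ge1$ and a path adapted to the marked clocks, let $\wn x=\sup_te^{-\alpha t}(\E\|x_t\|^2)^{1/2}$. The map $\mathcal P$ preserves adaptedness. By~\eqref{eq:moments},
\[
(\mathcal Px)_t=x_0+\int_0^t(\psi_s+\bar v_s)\,ds+\text{a martingale}.
\]
For two adapted paths $x$ and $x'$, put $\delta_s=\|\psi_s-\psi'_s\|+\|v_s-v'_s\|$. In both subroutines,
\[
\delta_s\le C\|x_s-x_s'\|+C\int_0^s\|x_r-x'_r\|\,dr,
\qquad\text{so}\qquad(\E\delta_s^2)^{1/2}\le Ce^{\alpha s}\wn{x-x'} .
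\]
The two drifts differ by at most $\delta_s$. By~\eqref{eq:lip} and $4\lambda_j\ell_j^4\le1$, the difference of the two martingales has second moment at most $\int_0^t\E\delta_s^2\,ds$. Therefore
\[
\wn{\mathcal Px-\mathcal Px'}\le C(\alpha^{-1}+\alpha^{-1/2})\wn{x-x'}\le\tfrac12\wn{x-x'}
\]
for a universal choice of $\alpha$. For the constant path $x^0$, \eqref{eq:moments} gives $\wn{\mathcal Px^0-x^0}\le C(\sqrt d+\varrho)$. All durations are at most $\Lambda$. If $C_1$ is large enough, the exact process $x$ thus satisfies
\begin{equation}\label{eq:picard}
\sup_t\big(\E\|(\mathcal P^Mx^0)_t-x_t\|^2\big)^{1/2}\le C2^{-M}e^{\alpha\Lambda}(\sqrt d+\varrho)\le\Gamma\varrho\sigma^2 .
\end{equation}
For a leg, \eqref{eq:flow} transfers this bound to the final $(z,p)$, and (F3) proves the claim.

For a refresh, let $x'$ be the exact staircase process started from $x_0'\sim\nu_z$, with the same clocks and marks as $x$. The potential of $\nu_z$ is $1/3$-strongly convex and $1/2$-smooth. By~\eqref{eq:moments} and~\eqref{eq:lip},
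\[
\frac d{dt}\E\|x_t-x_t'\|^2\le2\,\E\ip{x_t-x_t'}{\psi_t-\psi_t'}+24\ell^2\,\E\|\psi_t-\psi_t'\|^2\le-\tfrac12\E\|x_t-x'_t\|^2 .
\]
The mode of $\nu_z$ is within $3\|\nabla U(z)\|$ of $z$, so $\E\|x_0-x_0'\|^2\le C(d+\varrho^2)$. Lemma~\ref{lem:balance} and (F1) give $\W^2(\law(x'_\Lambda),\nu_z)\le Cd\Lambda e^{-\Lambda/2}$. Together with~\eqref{eq:picard} and $e^{-\Lambda/4}=\sigma^2$, these bounds put the computed endpoint within $\Gamma\varrho\sigma^2$ of $\nu_z$ in $\W$. By (F3), the output is within $\Gamma\varrho\sigma$ of $\nu_z*\N(0,\sigma^2I)$ in total variation. By (F2) and Pinsker's inequality, that law is within $\sigma\sqrt d$ of $\nu_z$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:general}}

\paragraph{The ideal run.} By data processing and the quadratic bounds on $U$,
\[
\KL(\N(0,4I)\|\bar\pi)\le\KL(\gamma\|\pi)\le\tfrac{7d}{12}-\tfrac d2+\tfrac d2\log(6\kappa)\le d\log(6\kappa).
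\]
By Proposition~\ref{prop:epoch}, every epoch starts with $H_0\le d\log(6\kappa)+\Gamma\sigma^2$. Since $0.9^{3\Lambda}\le\sigma^2$, the relative entropy after the last epoch is at most $\Gamma\sigma^2$. Data processing and Pinsker's inequality let us couple the ideal output with $x^\star\sim\pi$ so that they differ with probability at most $\Gamma\sigma$.

By (F1), a state with relative entropy $H$ to $\mu_0$ has second moment at most $C\kappa(d+H)$. A leg that starts at a cut $s$ has initial relative entropy at most $H(s)+d\sigma^2$. Apply Lemma~\ref{lem:nogrowth} at the deterministic cuts, and combine it with the compensation formula at the Poisson cuts. This shows that the squared norms of all inputs and of the output have expected sum at most $\Gamma$. Hence the ideal run meets the halting condition with probability at most $\Gamma\varrho^{-2}$.

\paragraph{Accuracy.} Run the two algorithms with the same cuts and the same times $\tau$. The total number $N_{\rm tot}$ of subroutine calls in the ideal run satisfies $\E N_{\rm tot}\le C\sqrt\kappa\Lambda$ and $\E N_{\rm tot}^2\le\Gamma$. Couple the calls maximally until the runs disagree or the implemented run halts. Given the cuts and the times $\tau$, Proposition~\ref{prop:error} bounds the probability of a disagreement by $N_{\rm tot}\Gamma\varrho\sigma$.

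Let $\mathcal B$ be the event that there is a disagreement or that the ideal output differs from $x^\star$. Then $\PP(\mathcal B)\le\Gamma\varrho\sigma$, and the implemented output $\widehat x$ satisfies
\[
\PP(\widehat x\ne x^\star)\le\Gamma\varrho\sigma+\Gamma\varrho^{-2}\le\Gamma e^{-\Lambda/16}.
\]
We always have $\|\widehat x\|\le\varrho$, and outside $\mathcal B$ we have $\widehat x\in\{x^\star,0\}$. As $\E\|x^\star\|^4\le\Gamma$,
\[
\E\|\widehat x-x^\star\|^2\le2\varrho^2\,\PP(\mathcal B)+2\big(\E\|x^\star\|^4\;\PP(\widehat x\ne x^\star)\big)^{1/2}\le\Gamma e^{-\Lambda/32}.
\]
For $C_0$ large, both bounds are at most $\varepsilon^2$. Returning to the variable $\theta$ gives~\eqref{eq:accuracy}.

\paragraph{Cost.} Each call uses at most $M+1$ rounds, so the expected number of rounds is at most $C\sqrt\kappa\Lambda^2$. A refresh has $24d\Lambda^3$ rings in expectation. The rounds of all refreshes thus have expected total size at most $C\sqrt\kappa\Lambda^5d$.

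In an ideal leg, the total rate at time $t$ is $\sum_j\lambda_j\le C(d\Lambda^2+\|G_t\|^2)$. By (F1) and Lemma~\ref{lem:nogrowth},
\[
\E\|G_t\|^2\le8d+4\,\E H(t)\le Cd\Lambda .
\]
The ideal legs therefore have at most $3\Lambda T\cdot Cd\Lambda^2$ rings in expectation. Until the first disagreement, the implemented legs have the same inputs, and hence the same rates. Afterwards, the halting rule bounds the conditional expected number of rings in each leg by $\Gamma\varrho^2$. Those legs add at most $\Gamma\varrho^3\sigma\,\E N_{\rm tot}^2\le\Gamma e^{-\Lambda/32}\le1$ rings in expectation. The rounds of all legs thus have expected total size at most $C\sqrt\kappa\Lambda^4d$. \qed

\subsubsection{Proof of Theorem~\ref{thm:ridge}}

Strong convexity forces the $a_i$ to span $\R^d$, so $n\ge d$. We claim that a round of size $S$ takes $O(nS)$ operations and depth $O(\log(2nS))$.

Let the trial path have increment $\delta_e$ in coordinate $j_e$ at time $t_e$, with the times in increasing order. For each $i$, the numbers
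\[
a_i^\top x_{t_e}=a_i^\top x_0+\sum_{e'\le e}a_{i,j_{e'}}\delta_{e'}
\]
are prefix sums, as are the successive values of each coordinate of $x$. Evaluate $u_i'$ at all these numbers and at $a_i^\top x_0$. The solution of~\eqref{eq:flow} is
\[
G_t=G_0-\int_0^t\nabla U(x_s)\,c(s)^\top ds,\qquad
z_t=z_0+tp_0-\int_0^t(t-s)\nabla U(x_s)\,ds .
\]
It involves only the weights $g(s)\in\{1,\ s,\ s/\sqrt{1-s^2}\}$, which have elementary antiderivatives. Since $x$ is piecewise constant, the integrals
\[
I_i^g(t_e)=\int_0^{t_e}g(s)\,u_i'(a_i^\top x_s)\,ds
\]
are again prefix sums. Ring $e$ needs only coordinate $j_e$ of $\psi$ and $v$. This is obtained in $O(n)$ operations from the sums $\sum_ia_{i,j_e}u_i'(a_i^\top x_{t_e-})$ and $\sum_ia_{i,j_e}I_i^g(t_e)$. The initial products and the final values of $(z,p)$ take $O(nd)$ operations. Sums and prefix sums have linear cost and logarithmic depth, which proves the claim.

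The rings can be generated within the same bounds. Draw their number, obtain the ordered times as normalized partial sums of exponential variables, and choose the coordinates by binary search in the cumulative rates.

The theorem now follows from Theorem~\ref{thm:general}. For the depth, use $\log(2nS)\le\log(2nd\Lambda^3)+S/(d\Lambda^3)$. \qed

\section{Discussion}\label{sec:discussion}

For ridge-separable potentials, sampling to high accuracy takes the same number of rounds and operations as accelerated gradient descent, up to logarithmic factors. Mou et al.~\cite{mou} conjectured that their exponent of $d$ could be lowered at some cost in the condition number. Theorem~\ref{thm:ridge} lowers it to zero and also improves the exponent of $\kappa$.

Some questions remain. We prove no lower bound in the arithmetic model, and we have not optimized the constants or the powers of $\Lambda$. Our operation count is for general designs, and it would be useful to replace $nd$ by the number of nonzero entries. We also do not know whether the same rate is possible when the design is available only through matrix--vector products, or when each $u_i'$ may be evaluated only polylogarithmically many times per round.

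\begin{thebibliography}{99}\small
\bibitem{accgibbs} Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models. arXiv:2612.45195.
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{acv} N.~Anari, S.~Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. In \emph{COLT}, 2024.
\bibitem{alz} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{brve} N.~Bou-Rabee and E.~Vanden-Eijnden. Continuous-time random walks for the numerical solution of stochastic differential equations. \emph{Mem. Amer. Math. Soc.}, 256, 2018.
\bibitem{pbps} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.
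\bibitem{sphmc} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.
\bibitem{grazzi} S.~Grazzi and G.~Zanella. Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762, 2025.
\bibitem{guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem{lst} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
\bibitem{lsv} Y.~T. Lee, Z.~Song, and S.~S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.
\bibitem{lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
\bibitem{luluo} J.~Lu and Y.~Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354, 2026.
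\bibitem{luu} S.~Luu, Z.~Xu, N.~Surjanovic, M.~Biron-Lattes, T.~Campbell, and A.~Bouchard-C\^ot\'e. Is Gibbs sampling faster than Hamiltonian Monte Carlo on GLMs? In \emph{AISTATS}, 2025.
\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.
\bibitem{mitra} S.~Mitra, V.~Srinivasan, X.~Wang, and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
\bibitem{mou} W.~Mou, Y.-A. Ma, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan. High-order Langevin diffusion yields an accelerated MCMC algorithm. arXiv:1908.10859, 2019.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{shenlee} R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. In \emph{NeurIPS}, 2019.
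\bibitem{zhousuzuki} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\bibitem{zouwang} Z.~Zou and M.~Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

We first analyze a single jump in one dimension, and then pass to the process.

\subsection{A single jump}

\begin{lemma}\label{lem:onejump}
Let $\nu$ be a positive probability density on $\R$ whose score $\psi=(\log\nu)'$ is nonincreasing and $2$-Lipschitz. Fix $B\ge48$ and $v\in\R$, and let $\mathsf K$ be the Markov kernel $x\mapsto x+J_B(\psi(x),v;\omega)$. For every $\eta\in[0,1]$ and every law $\rho$ with finite second moment,
\[
\KL\big((1-\eta)\rho+\eta\rho\mathsf K\,\|\,\nu\big)\le\KL(\rho\|\nu)+\frac\eta\lambda\big(-\bar v\,\E_\rho\psi+72e^{-B/2}\big)+\eta^2 .
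\]
\end{lemma}

\begin{proof}
We may assume that $\KL(\rho\|\nu)<\infty$. We have $f'(a)=(1+e^{B-a})^{-1}+(1+e^{B+a})^{-1}$. It follows that $|f''|\le f'$ and $f'\le|f|+2e^{-B}$. Moreover $f'(a)\le2e^{-B/2}$ for $|a|\le B/2$, and $|\chi(a)|\ge B/4$ for $|a|\ge B/2$. Since $\chi f\ge0$, these facts give
\begin{equation}\label{eq:soft}
f'\le\tfrac4B\,\chi f+4e^{-B/2}.
\end{equation}
Below, $f$, $f'$ and $\chi$ are evaluated at $\psi(x)$. Write $\mathsf K=\frac13\mathsf K_0+\frac23\mathsf K_1$, where $\mathsf K_0$ corresponds to $\varsigma=0$ and $\mathsf K_1$ is the average of the kernels $\mathsf K_\pm$ for $\varsigma=\pm1$.

\emph{The deterministic move.} The map $R(x)=x+\ell^2f/2$ is increasing and bi-Lipschitz, with $R'\ge1-\ell^2f'$ almost everywhere. By a change of variables, the identity $\psi=\chi+f$, and~\eqref{eq:soft},
\begin{align}
\KL(\rho\mathsf K_0\|\nu)-\KL(\rho\|\nu)&=\E_\rho\big[\log\nu(x)-\log\nu(R(x))-\log R'(x)\big]\notag\\
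&\le\E_\rho\big[-\tfrac{\ell^2}2\psi f+\tfrac{\ell^4}4f^2+2\ell^2f'\big]\notag\\
&\le\ell^2\,\E_\rho\big[-\tfrac12\chi f+2f'\big]\le8\ell^2e^{-B/2}.\label{eq:k0}
\end{align}

\emph{The exponential moves.} Let $\tilde\nu$ be the probability density with $(\log\tilde\nu)'=\chi$. It exists because $\psi$ is nonincreasing and takes both signs. The mass moved by $\mathsf K_+$ has density $q_+\tilde\nu=\frac14(1+\ell\bar v)(\tilde\nu+\ell\tilde\nu')$, and
\[
\int_{-\infty}^x\ell^{-1}e^{(s-x)/\ell}\,(\tilde\nu+\ell\tilde\nu')(s)\,ds=\tilde\nu(x).
\]
Hence $\tilde\nu\mathsf K_+=\tilde\nu-\frac\ell4(1+\ell\bar v)\tilde\nu'$. In the same way, $\tilde\nu\mathsf K_-=\tilde\nu+\frac\ell4(1-\ell\bar v)\tilde\nu'$. With $\mathsf L=(1-\eta)\mathrm{Id}+\eta\mathsf K_1$, we obtain
\[
\tilde\nu\mathsf L=\big(1-\tfrac{\eta\ell^2}4\bar v\chi\big)\tilde\nu .
\]
Now use data processing, $\log(1+a)\le a$, the bound $|\ell^2\bar v\chi|\le1/4$, and $\TV(\rho\mathsf L,\rho)\le\eta$:
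\begin{align}
\KL(\rho\mathsf L\|\tilde\nu)&=\KL(\rho\mathsf L\|\tilde\nu\mathsf L)+\E_{\rho\mathsf L}\log\big(1-\tfrac{\eta\ell^2}4\bar v\chi\big)\notag\\
&\le\KL(\rho\|\tilde\nu)-\tfrac{\eta\ell^2}4\bar v\,\E_\rho\chi+\eta^2 .\label{eq:tilde}
\end{align}

To return to $\nu$, let $\varphi=\log(\tilde\nu/\nu)$, so that $\KL(\rho'\|\nu)=\KL(\rho'\|\tilde\nu)+\E_{\rho'}\varphi$ for any $\rho'$ with finite second moment. We have $\varphi'=-f$. Since $|f''|\le f'$ and $\psi$ is $2$-Lipschitz, $\varphi''(x+s)\le2e^{2|s|}f'(\psi(x))$ for almost every $s$. The jump $J$ under $\mathsf K_1$ satisfies
\[
\E J=\tfrac{\ell^2}4(\bar v+\chi),\qquad \E[J^2e^{2|J|}]\le2\ell^2(1-2\ell)^{-3}\le3\ell^2 .
\]
Taylor's formula and~\eqref{eq:soft} give
\[
\mathsf K_1\varphi-\varphi\le-\tfrac{\ell^2}4(\bar v+\chi)f+3\ell^2f'\le-\tfrac{\ell^2}4\bar vf+12\ell^2e^{-B/2}.
\]
Add $\eta$ times the $\rho$-expectation of this inequality to~\eqref{eq:tilde}. As $\chi+f=\psi$, the result is
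\[
\KL(\rho\mathsf L\|\nu)\le\KL(\rho\|\nu)-\tfrac{\eta\ell^2}4\bar v\,\E_\rho\psi+12\eta\ell^2e^{-B/2}+\eta^2 .
\]
The lemma follows from this bound, \eqref{eq:k0}, convexity of relative entropy, and $1/\lambda=\ell^2/6$.
\end{proof}

\subsection{Passage to the process}

Assume that $\KL(\rho_0\|\mu_0)<\infty$, and condition on the conserved pair $(p+r^1,r^3)$. Its law does not depend on $t$ under either $\rho_t$ or $\mu_t$. By the chain rule, it suffices to prove the inequality for the conditional laws. After conditioning, the rates $\lambda_j$ are constants. The reference law has density proportional to $e^{-\mathcal E_t}$ on a fixed affine subspace. Integrating first in $z$ shows that its normalizing constant does not depend on $t$.

Let $\bar\lambda=\sum_j\lambda_j$, and divide $[0,t]$ into steps of length $\delta\le1/\bar\lambda$. Consider the following scheme. At each step, choose $j$ with probability $\lambda_j/\bar\lambda$, and with probability $\eta=\bar\lambda\delta$ apply a jump to $x_j$. Then follow~\eqref{eq:flow} for time $\delta$ with $x$ fixed.

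Given all variables except $x_j$, the reference law has score $\psi_j$, which is decreasing and $7/6$-Lipschitz in $x_j$. The velocity $v_j$ does not depend on $x_j$. By convexity, the chain rule and Lemma~\ref{lem:onejump}, the jump stage increases the relative entropy by at most
\[
-\delta\,\E\ip\psi{\bar v}+72\,\delta\,d\,e^{-\Lambda/2}+(\bar\lambda\delta)^2 .
\]
The flow stage is an affine shear, so it preserves differential entropy. By~\eqref{eq:energy}, it changes the relative entropy by the integral of $\E\ip\psi v$ over the step.

Sum these bounds and let $\delta\to0$. The jump times of the scheme converge in law to the Poisson clocks. Away from the jump times, the state depends continuously on them, so the scheme converges in law to the leg at each time. By~\eqref{eq:moments}, its moments are bounded uniformly in $\delta$. The summed expectations therefore converge to $\int_0^t\E\ip{\psi_s}{v_s-\bar v_s}\,ds$, and lower semicontinuity of relative entropy gives the claim. For a refresh, the same argument applies without the conditioning and the flow stage. \qed

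\section{Proof of Lemma~\ref{lem:second}}\label{app:second}

We use two standard results.
\begin{itemize}
\item Suppose that a weakly continuous curve of probability densities solves $\partial_t\rho+\dv(\rho u)=0$. Suppose also that $u$ is locally bounded and locally Lipschitz in space, uniformly in time, and that $\int_0^T\!\int\|u_t\|\rho_t<\infty$. Then the flow of $u$ exists on $[0,T]$ from $\rho_0$-almost every point and carries $\rho_0$ to $\rho_t$~\cite[Proposition 8.1.8]{ags}.
\item The optimal map $S$ from a positive density $\rho$ with finite second moment to $\bar\pi$ is the gradient of a finite convex function. Its distributional derivative is a positive semidefinite matrix-valued measure. The density $\nabla S$ of the absolutely continuous part satisfies $\rho=\bar\pi(S)\det\nabla S$ almost everywhere~\cite[Theorem 4.4 and Remark 4.5]{mccann}.
\end{itemize}

\subsection{A flow with the same marginals}

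Let $\phi$ be the density of $\N(0,\sigma^2I)$. Then $\bar z_t$ has the smooth positive density $\rho_t(z)=\E\phi(z-z_t')$. Let $u_t(z)$ and $\Sigma_t(z)$ be the mean and covariance of $p_t$ given $\bar z_t=z$. In particular,
\[
\rho_t(z)\,u_t(z)=\E[p_t\,\phi(z-z'_t)].
\]
This is continuous at the exceptional times, because the increments of $p$ there are centered and independent of $z'_t$. At all other times, differentiation under the expectation gives
\[
\partial_t\rho+\dv(\rho u)=0,\qquad
\partial_t(\rho u)+\dv(\rho uu^\top+\rho\Sigma)=\rho\,\E[F_t\mid\bar z_t=z].
\]
By the first cited result, the solution of $\frac d{dt}\tilde z_t=u_t(\tilde z_t)$ with $\tilde z_0\sim\rho_0$ has law $\rho_t$ at every time. Its acceleration is $\mathsf a_t(\tilde z_t)$, where
\begin{align*}
\mathsf a_t(z)&=\E[F_t\mid\bar z_t=z]-\rho_t^{-1}\dv(\rho_t\Sigma_t)(z)\\
&=\E\big[F_t+\sigma^{-1}(p_t-u_t(z))\ip{p_t-u_t(z)}\xi\ \big|\ \bar z_t=z\big].
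\end{align*}
The second expression shows that $\mathsf a_t$ is bounded in $L^2(\rho_t)$, uniformly in $t$.

For each $t$, the function $s\mapsto\frac12\E\|\tilde z_s-S_t(\tilde z_t)\|^2$ lies above $Q$ and touches it at $s=t$. These functions have uniformly bounded first and second derivatives, so their infimum $Q$ is Lipschitz and semiconcave. Since $u_0=0$, the function with $t=0$ shows that $Q'(0+)\le0$. Almost every $t$ is both a point of twice differentiability of $Q$ and a Lebesgue point of the $L^2$-valued acceleration. At such a point,
\begin{equation}\label{eq:Q2}
Q''(t)\le\E\|u_t(\bar z_t)\|^2+\E\ip{\mathsf a_t(\bar z_t)}{\Delta_t}.
\end{equation}

\subsection{Bounding the acceleration term}

Fix such a $t$ and drop the subscript. Integrate by parts against increasing smooth cutoffs whose gradients tend to zero uniformly. The terms containing these gradients vanish in the limit, because $\|\Sigma\|\,\|\Delta\|$ is integrable. The singular part of the derivative of $S$ contributes a nonpositive term, because $\Sigma\succeq0$. Monotone convergence then gives
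\[
-\int\ip{\dv(\rho\Sigma)}{z-S(z)}\,dz\le\E\big[\tr\,\Sigma-\tr(\Sigma\,\nabla S)\big].
\]

Let $k(z)=\KL(\law(p\mid\bar z=z)\|\gamma)$, which we may assume integrable. Gaussian laws maximize entropy at fixed covariance, so
\[
\|u\|^2+\tr\,\Sigma-d-\log\det\Sigma\le2k .
\]
The inequality $a\ge1+\log a$, applied to the eigenvalues of $\Sigma^{1/2}\,\nabla S\,\Sigma^{1/2}$, gives
\[
\tr(\Sigma\,\nabla S)\ge d+\log\det\Sigma+\log\det\nabla S .
\]
Substituting the last three displays into~\eqref{eq:Q2}, we obtain
\[
Q''\le2\,\E k(\bar z)-\E\log\det\nabla S(\bar z)+\E\ip F\Delta .
\]
Finally, the identity $\rho=\bar\pi(S)\det\nabla S$ yields
\[
\E\log\det\nabla S(\bar z)=h-\E\big[V(\bar z)-V(\bar z-\Delta)\big].
\]
All terms here are finite, since $\rho$ is bounded and has a finite second moment. This completes the proof. \qed

\end{document}
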